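\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\title{\LARGE \bf A Short Convergence Proof for Branch and Bound with SOS Relaxations in Global Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mohammadi and Peet that bisection, guided by Sum of Squares (SOS) lower bounds of sufficiently high order, approximately solves a compact polynomial optimization problem in logarithmically many iterations. The proof traps the selection rule between two consecutive sublevel sets of the objective. It needs no monotonicity of the bounds under subdivision and no propagation of relaxation errors. The required case of Putinar's theorem is also proved, so the argument is self-contained. The original pseudocode returns a slightly different point from the one analyzed in the original proof, and we treat both. For the analyzed point, the theorem holds with its original constants. For the returned point, it holds except in one or two variables with the least permitted number of iterations, where we give a counterexample.
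\end{abstract}

\section{Introduction}
A \textit{Global Polynomial Optimization} (GPO) problem asks for a point which attains
\begin{align}
\label{eq:GPO}
f^*:=\min_{x\in\R^n}\quad & f(x)\\
\text{subject to}\quad & g_i(x)\ge0,\qquad i=1,\dots,s,\nonumber
\end{align}
where $f$ and the $g_i$ are real polynomials. An equality constraint is written as two inequalities.

The SOS and Moment relaxations of Parrilo~\cite{parrilo} and Lasserre~\cite{lasserre} bound $f^*$ from below by semidefinite programming, and Putinar's Positivstellensatz~\cite{putinar} guarantees convergence of these bounds under an Archimedean hypothesis. A bound on the value, however, does not locate a minimizer. To find one approximately, Mohammadi and Peet~\cite{MP} introduced a branch and bound algorithm, $E_k$, which repeatedly bisects the smallest hyper-rectangle whose order-$k$ bound is close to the lowest bound on its list. Their main result~\cite[Thm.~1]{MP} is that, for large $k$, $O(\log(1/\epsilon))$ iterations lead to within $\epsilon$ of a feasible, $\epsilon$-suboptimal point.

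The only earlier proof known to us is the original one, which cites the convergence of the relaxations and then proceeds in three stages. First, an identity between univariate quadratics is established by a case analysis involving radicals~\cite[Lem.~3]{MP}. Next, this identity gives an inclusion of truncated quadratic modules, so that the bounds increase under subdivision~\cite[Lem.~2]{MP}. Finally, this monotonicity is combined with error estimates to show, by contradiction, that the selected hyper-rectangles are nested.

In this paper, we remove the first two stages and replace the third by one observation. Let $S_m$ be the set of feasible points whose suboptimality is at most the tolerance used at step $m$. For large $k$, \emph{a hyper-rectangle which meets $S_{m-1}$ passes the test at step $m$, and one which passes that test meets $S_m$.} Hence each selected hyper-rectangle has a half which passes the next test. From~\cite{MP} we retain the plan of proving nestedness and the idea of choosing one $k$ for finitely many hyper-rectangles.

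Secs.~\ref{sec:notation}--\ref{sec:alg} set up the problem and the algorithm, and Sec.~\ref{sec:conv} contains the proof. Sec.~\ref{sec:example} shows that the one exception in our statement is necessary, and Sec.~\ref{sec:conclusion} concludes. The Appendix proves the case of Putinar's theorem that we use. Readers who accept that theorem, as~\cite{MP} does, may skip it.

\section{Notation}
\label{sec:notation}
We write $\N=\{0,1,\dots\}$, $\norm{\cdot}$ for the Euclidean norm, and $\Sigma$ for the sums of squares in $\R[x]$. A \emph{box}, or hyper-rectangle, is a set $C(a,b):=\prod_{j=1}^n[a_j,b_j]$ with $a_j<b_j$ for all $j$. (Positive volume is also implicit in~\cite{MP}, since the algorithm compares volumes.) To \emph{bisect} a box is to cut it at the midpoint of a longest edge into two closed halves, called lower and upper. Two sets \emph{meet} if they intersect.

\section{Problem Statement}
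We assume that the feasible set
\[
S:=\{x\in\R^n : g_i(x)\ge0,\ i=1,\dots,s\}
\]
is nonempty and lies in a given box $C(a,b)$, and we put $L:=\max_j(b_j-a_j)$. Given $\epsilon>0$, the task is to find a point $x$ for which some $y\in S$ satisfies
\begin{equation}
\label{eq:goal}
f(y)-f^*\le\epsilon\qquad\text{and}\qquad\norm{y-x}<\epsilon .
\end{equation}
We call such an $x$ an \emph{$\epsilon$-solution}.

\section{Background on SOS Relaxations}
For a box $C=C(c,d)$, let $w_j(x):=(d_j-x_j)(x_j-c_j)$ and $g_0:=1$. The quadratic module of $C$ is
\[
M_C:=\Bigl\{\sum_{i=0}^s\sigma_ig_i+\sum_{j=1}^n\tau_jw_j \;:\; \sigma_i,\tau_j\in\Sigma\Bigr\}.
\]
Requiring every summand to have degree at most $k$ defines $M_C^{(k)}$. These sets increase with $k$ and their union is $M_C$. The order-$k$ lower bound on $C$ is
\[
B_k(C):=\sup\{\lambda\in\R : f-\lambda\in M_C^{(k)}\}\in[-\infty,+\infty].
\]
Every element of $M_C$ is nonnegative on $S\cap C$. Conversely, every polynomial which is positive on $S\cap C$ lies in $M_C$, even if $S\cap C$ is empty. This is a case of Putinar's theorem, proved as Lemma~\ref{lem:putinar} in the Appendix.

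\section{The Modified Branch and Bound Algorithm}
\label{sec:alg}
The algorithm of~\cite[Sec.~VI]{MP} has parameters $\eta>0$ and $l\in\N$. Put $\delta:=\eta/(l+1)$. Ties may be broken arbitrarily.

\smallskip
\noindent\textbf{Algorithm $E_k$.} Start from the list $Z_0:=\{C(a,b)\}$. For $m=0,\dots,l$:
\begin{enumerate}
\item Let $\lambda_m:=\min_{C\in Z_m}B_k(C)$. Call $C\in Z_m$ \emph{admissible at step $m$} if $B_k(C)\le\lambda_m+m\delta$.
\item Select an admissible box $C_m$ of least volume.
\item If $m<l$, bisect $C_m$ and replace it by its two halves to obtain $Z_{m+1}$.
\end{enumerate}
\smallskip
A run evaluates $B_k$ on $2l+1$ boxes.

\smallskip
\noindent\textbf{The output.} The proof in~\cite{MP} locates its feasible point in the last selected box, $C_l$. The pseudocode there instead returns the center of the last list entry, which is always the upper half of $C_{l-1}$ and need not be $C_l$. We therefore treat both
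\begin{align*}
\bar x&:=\text{the center of }C_l,\\
\hat x&:=\text{the center of the upper half of }C_{l-1},
\end{align*}
with $\hat x:=\bar x$ if $l=0$.

\section{Convergence and Complexity of $E_k$}
\label{sec:conv}
We first restate the convergence of the relaxations~\cite{lasserre} in a form which treats feasible and infeasible boxes alike. No other property of $B_k$ will be used.

\begin{mylem}
\label{lem:test}
Fix a box $C$ and $t\in\R$. For all sufficiently large $k$, we have $B_k(C)\le t$ if and only if $f(y)\le t$ for some $y\in S\cap C$.
\end{mylem}
\begin{proof}
If such a $y$ exists, then $f-\lambda\in M_C$ implies $\lambda\le f(y)\le t$, so $B_k(C)\le t$ for every $k$. If not, compactness gives $t'>t$ with $f>t'$ on $S\cap C$. Then $f-t'\in M_C$ by Lemma~\ref{lem:putinar}, so $B_k(C)\ge t'$ for all large $k$.
\end{proof}

We can now prove the theorem of Mohammadi and Peet.

\begin{mythm}
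\label{thm:main}
Let $\emptyset\ne S\subset C(a,b)$, let $0<\eta<\epsilon$, and let
\begin{equation}
\label{eq:l}
l>n\log_2\bigl(L\sqrt n/\eta\bigr).
\end{equation}
Then, for all sufficiently large $k$, every run of $E_k$ has the following properties.
\begin{itemize}
\item[(i)] The point $\bar x$ is an $\epsilon$-solution.
\item[(ii)] So is $\hat x$, if $n\ge3$ or if $l-1$ also satisfies~\eqref{eq:l}.
\end{itemize}
\end{mythm}
\begin{proof}
\emph{The selected boxes are nested.} For $-1\le m\le l$, define
\[
t_m:=f^*+m\delta,\qquad S_m:=\{y\in S: f(y)\le t_m\}.
\]
Only finitely many boxes $C$ can arise from $C(a,b)$ by at most $l$ bisections. By Lemma~\ref{lem:test}, once $k$ is large, all these $C$ and $m$ satisfy
\begin{equation}
\label{eq:test}
B_k(C)\le t_m\iff C\text{ meets }S_m .
\end{equation}
No box meets $S_{-1}=\emptyset$. Some box in $Z_m$ meets $S_0$, because $Z_m$ covers $S$. Thus $t_{-1}<\lambda_m\le t_0$, that is, $t_{m-1}<\lambda_m+m\delta\le t_m$. Using~\eqref{eq:test} again, we find that at step $m$ every $C\in Z_m$ satisfies
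\begin{equation}
\label{eq:key}
C\text{ meets }S_{m-1}\Rightarrow C\text{ is admissible}\Rightarrow C\text{ meets }S_m .
\end{equation}

Suppose that $m<l$ and that $C_m$ has least volume in all of $Z_m$, as is true for $m=0$. Its halves are then strictly smaller than all other boxes in $Z_{m+1}$. By~\eqref{eq:key}, $C_m$ meets $S_m$, so one of its halves meets $S_m$ and is admissible at step $m+1$. Hence $C_{m+1}$ is a half of $C_m$, and it has least volume in $Z_{m+1}$. By induction, $C_l$ arises from $C(a,b)$ by $l$ successive bisections. By~\eqref{eq:key}, it contains a point $y\in S$ with $f(y)-f^*\le l\delta<\epsilon$.

\smallskip
\emph{The last box is small.} If $l=0$, then~\eqref{eq:l} makes the diameter of $C_l$ less than $\eta$ and we are done. Otherwise, write $l=qn-r$ with integers $q\ge1$ and $0\le r<n$, and put $u:=2^{-q}L$. By~\eqref{eq:l} and the inequality $4^t\ge1+t$ for $t\ge0$,
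\begin{equation}
\label{eq:eta}
\eta^2>n\,4^{r/n}u^2\ge(n+r)u^2 .
\end{equation}
If no edge of a box exceeds $2v$, each bisection lowers the number of edges exceeding $v$ by one, until none is left. So no edge exceeds $2u$ after $(q-1)n$ bisections, and at most $r$ edges exceed $u$ after the remaining $n-r$. The edge lengths $e_j$ of $C_l$ therefore satisfy
\[
4\norm{y-\bar x}^2\le\sum_j e_j^2\le(n+3r)u^2<4\eta^2,
\]
which proves (i).

For (ii), let $j$ be the coordinate cut last, so that $e_j\le u$. The point $\hat x$ agrees with $\bar x$ in all other coordinates, and $|y_j-\hat x_j|\le3e_j/2$. Hence
\[
4\norm{y-\hat x}^2\le(n+3r+8)u^2 .
\]
If $n\ge3$, this is at most $4(n+r)u^2<4\eta^2$. If $n\le2$ and $l-1$ satisfies~\eqref{eq:l}, then the lower bound~\eqref{eq:eta} improves by the factor $4^{1/n}$. This gives $4\eta^2>(16+8r)u^2$, which again suffices.
\end{proof}

As in~\cite[Cor.~1]{MP}, the output is itself nearly feasible and nearly optimal.

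\begin{mycor}
Let $K$ be a common Lipschitz constant of $f,g_1,\dots,g_s$ on $C(a,b)$. Each $\epsilon$-solution $x$ given by Theorem~\ref{thm:main} satisfies $|f(x)-f^*|\le(K+1)\epsilon$ and $g_i(x)\ge-K\epsilon$ for all $i$.
\end{mycor}
\begin{proof}
Take $y$ as in~\eqref{eq:goal}. Moving from $y$ to $x$ changes each of these polynomials by at most $K\epsilon$.
\end{proof}

\section{An Example}
\label{sec:example}
The condition in Theorem~\ref{thm:main}(ii) cannot be dropped. Let $n\in\{1,2\}$, $f=0$, $g_1(x)=-\norm{x}^2$ and $C(a,b)=[0,1]^n$, so that $S=\{0\}$. For any integer $q\ge1$, put $l=qn$ and $u=2^{-q}$. Since $n\le2$, we may choose $\eta$ and $\epsilon$ with
\[
u\sqrt n<\eta<\epsilon<\tfrac12u\sqrt{n+8}<1,
\]
and then~\eqref{eq:l} holds. Whatever $k$ is, all boxes produced by at most $l$ bisections have edges of length at least $u$. As $\hat x$ is the center of an upper half, one of its coordinates is at least $3u/2$ and any other is at least $u/2$. Thus $\norm{\hat x}\ge\frac12u\sqrt{n+8}>\epsilon$.

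So if the return line of the pseudocode is taken literally, \cite[Thm.~1]{MP} is false for $n\le2$ with the least permitted $l$. Theorem~\ref{thm:main} proves it in every other case, and in all cases if $\bar x$ is returned.

\section{Conclusion}
\label{sec:conclusion}
The convergence of $E_k$ follows from the two implications in~\eqref{eq:key} and a count of edge lengths. The bound on a box is never compared with the bounds on its halves. The same proof therefore applies to any hierarchy of valid lower bounds which converges on each box (to $+\infty$ on infeasible boxes), whether or not it is monotone under subdivision. Like~\cite[Thm.~1]{MP}, Theorem~\ref{thm:main} bounds the number of iterations but not the order $k$.

\appendix
The following case of Putinar's theorem~\cite{putinar} has a direct proof, which we assemble from known ideas. Penalizing violated constraints is used by Schweighofer~\cite{schweighofer} and Averkov~\cite{averkov}. Bach and Rudi~\cite{BR} truncate the Fourier series of smooth sums of squares. Step~3 is due to Gribling, de Klerk and Vera~\cite[Lem.~8, Cor.~9]{GKV}. Zhao and Gan~\cite[Sec.~3]{ZG} similarly truncate a certificate and absorb the remainder, using power series.

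\begin{mylem}
\label{lem:putinar}
Let $C$ be a box. If $p\in\R[x]$ is positive on the possibly empty set $S\cap C$, then $p\in M_C$.
\end{mylem}
\begin{proof}
After an affine change of variables and a positive rescaling of the $w_j$, we have $C=[-1,1]^n$ and $w_j=1-x_j^2$. Choose $\gamma>0$ with $p>\gamma$ on $S\cap C$.

\smallskip
\noindent\textbf{Step 1: A smooth certificate.} Let $\psi$ be the smooth function equal to $e^{1/t}$ for $t<0$ and to $0$ for $t\ge0$. The functions
\[
F_N:=p-\gamma-N^2\sum_{i=1}^s\psi(g_i)^2g_i,\qquad N\in\N,
\]
are nondecreasing in $N$, are positive on $S\cap C$, and tend to $+\infty$ at each point outside $S$. The open sets $\{F_N>0\}$ thus form an increasing cover of $C$, and one of them contains $C$. For that $N$, the functions $\varphi_0:=\sqrt{F_N}$ and $\varphi_i:=N\psi(g_i)$, $1\le i\le s$, are smooth near $C$, and
\[
p-\gamma=\sum_{i=0}^s\varphi_i^2g_i\qquad\text{on }C.
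\]

\noindent\textbf{Step 2: Truncation.} Define the Chebyshev polynomials by $T_d(\cos\theta)=\cos d\theta$. The products $T_\alpha(x):=\prod_jT_{\alpha_j}(x_j)$, $\alpha\in\N^n$, form a basis of $\R[x]$.

For $\varphi$ smooth near $C$, let $\norm{\varphi}_*$ be the sum of the absolute values of the Fourier coefficients of $\varphi(\cos\theta_1,\dots,\cos\theta_n)$. This sum is finite because the periodic function is smooth. It is submultiplicative because the coefficients of a product are a convolution. The periodic function is even in each $\theta_j$, so its Fourier series regroups as
\[
\varphi=\sum_\alpha c_\alpha T_\alpha\ \text{ on }C,\qquad \norm{\varphi}_*=\sum_\alpha|c_\alpha|,
\]
with real $c_\alpha$. The partial sums are polynomials which converge to $\varphi$ in $\norm{\cdot}_*$. We may therefore choose polynomials $h_i$ so close to the $\varphi_i$ that the polynomial
\[
R:=p-\gamma-\sum_{i=0}^sh_i^2g_i,
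\]
which equals $\sum_i(\varphi_i-h_i)(\varphi_i+h_i)g_i$ on $C$, has $\norm{R}_*\le\gamma$.

\smallskip
\noindent\textbf{Step 3: Absorbing the remainder.} The set $M_C$ is closed under addition and under multiplication by squares. Since $\sin d\theta/\sin\theta$ is a polynomial in $\cos\theta$, the polynomial $1-T_d(x_j)^2$ is $w_j$ times a square, and so lies in $M_C$. The identities
\begin{align*}
1-P^2Q^2&=(1-P^2)+P^2(1-Q^2),\\
2(1\pm P)&=(1\pm P)^2+(1-P^2)
\end{align*}
now give first $1-T_\alpha^2\in M_C$ and then $1\pm T_\alpha\in M_C$. Writing $R$ as a finite sum $\sum_\alpha c_\alpha T_\alpha$, we obtain
\[
\gamma+R=\gamma-\norm{R}_*+\sum_\alpha|c_\alpha|\bigl(1+\operatorname{sgn}(c_\alpha)T_\alpha\bigr)\in M_C .
\]
Hence $p=(\gamma+R)+\sum_ih_i^2g_i\in M_C$.
\end{proof}

\end{document}
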